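\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\op}{\mathrm{op}}

\title{Convergence of Wasserstein Canonical Variates\\ in the Presence of Transport Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Lin reduce the dimension of distribution-valued data by Armijo gradient ascent on a Fisher ratio of projected transport costs. Their convergence theorem excludes the kinks caused by ties between optimal couplings, and they leave open whether a large sample ensures its conditions. We analyze the same iteration with ties allowed. For all empirical and Gaussian-mixture inputs, either the ratio tends to infinity or the whole sequence of subspaces converges, and the limiting gradient is controlled by the between-class tie at the limit alone. Our main result concerns clouds of $m$ cells drawn from regular sub-Gaussian populations on $\R^d$. For fixed conditioning constants, $m=\widetilde O(d/\varepsilon^4)$ cells suffice, with high probability, for the iteration to reach in $O(\varepsilon^{-2})$ steps a projection at which every directional derivative is at most $\varepsilon$. This holds from every start, and the exponents do not depend on the retained dimension. The proof shows that the expected matching cost is convex in the sampled population, and deduces that it is smooth in the projection with a constant independent of $m$. The tolerance cannot be zero: for some Gaussian-mixture populations, the conclusion of the original theorem almost surely fails for all large $m$.
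\end{abstract}

\noindent\textbf{Keywords:} Optimal transport, Canonical variates, Nonsmooth optimization, Random matching, Sample complexity

\section{Introduction}

A single-cell assay records $d$ features on each of many cells, so a subject in such a study is described by a distribution on $\R^d$. To separate classes of subjects, \citet{LiLin} seek the $q$-dimensional projection that maximizes the ratio of between-class to within-class squared transport distances. They call this the Optimal Transport And Fisher-ratio (OTAF) objective. Each subject enters as an empirical measure or a Gaussian mixture model (GMM), and the ratio is maximized by gradient ascent with an Armijo line search.

Their main theorem states that the gradients of this iteration tend to zero. Among other conditions, it requires that tied optimal couplings have the same derivative, and that the gradient be Lipschitz, near the entire initial superlevel set. Li and Lin observe that ties arise naturally, and they note in their Section~3.6 that they have no sample-size bound ensuring these conditions. The issue is a real one, since line-search gradient methods can stall at a nonstationary kink even for convex functions \citep{Asl}.

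Earlier work suggests two responses. The first is to use an algorithm designed for nonsmooth problems. Proximal methods on manifolds reach critical points of difference-of-convex problems and of fractional problems with smooth denominators \citep{LiZhang,Jiang}. Criticality concerns one choice of subgradients and does not rule out ascent directions. The stronger guarantee of \citet{LiZhang} uses a finite list of smooth pieces, of which a matching cost has $m!$. The random exploration step of \citet{Greenstein} gives directional stationarity in the limit. \citet{Kanzow} treat descent for upper-$C^2$ functions, a class that does not allow the kinks created by between-class ties. For a single projected Wasserstein distance, there are $O(\varepsilon^{-3})$ bounds using entropic regularization \citep{Huang} and $O(\varepsilon^{-4})$ bounds for subgradient steps \citep{Nietert}. None of these results covers the OTAF iteration.

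The second response is to compare the sample with the population. For weakly convex losses, uniform convergence of values implies convergence of subgradients \citep{Davis}. Empirical transport costs, however, converge slowly. The value bound of \citet{LiLin} needs of order $\varepsilon^{-d}$ cells when $d>4$. Exploiting the projection replaces $d$ by $q$ in the exponent \citep{NWR}, which is still prohibitive for the value $q=40$ used in one of Li and Lin's applications.

This leads to the question studied here: \emph{Does a polynomial number of cells suffice for the unmodified OTAF iteration to reach an approximately stationary projection, whatever the retained dimension?}

We answer it affirmatively by comparing the empirical cost with its own expectation, around which it concentrates at a parametric rate \citep{WeedBach}. The difficulty is to prove that this expectation is smooth uniformly in the sample size. We obtain this from the exchange property of optimal assignments \citep{Shapley,Dress} and its connection with tree metrics \citep{Hirai}. \citet{Dughmi} used a related block decomposition to prove concavity of randomly rounded matroid rank functions. These combinatorial ideas are theirs; to our knowledge, the smoothness theorem that we derive from them is new.

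The paper makes four contributions.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item We prove a convergence theorem for arbitrary empirical and GMM inputs. It contains the theorem of Li and Lin, gives convergence of the whole sequence, and shows that only a between-class tie at the limit matters (Theorem~\ref{thm:det}).
\item We show that the expected empirical cost is smooth with a constant independent of $m$, and that the gradients of all optimal couplings are uniformly close to its gradient (Theorem~\ref{thm:smooth}).
\item We deduce a sample-size bound that is nearly linear in $d$, and an iteration bound for approximate directional stationarity (Theorem~\ref{thm:main}).
\item We show that no sample size ensures the original conditions or their exact conclusion (Proposition~\ref{prop:floor}).
\end{enumerate}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:method} describes the iteration and states the guarantees. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:discuss} discusses what remains open. Proofs are in the appendices.

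\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $W$ for the $2$-Wasserstein distance. For Gaussian distributions,
\begin{equation}
W^2\{N(\mu,\Sigma),N(\mu',\Sigma')\}
=\|\mu-\mu'\|^2+\tr\{\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\}.
\label{eq:gauss}
\end{equation}
The squared Minimized Aggregated Wasserstein (MAW) distance between GMMs $\sum_ip_i\phi_i$ and $\sum_jp'_j\phi'_j$ is the minimum of $\sum_{ij}\lambda_{ij}W^2(\phi_i,\phi'_j)$ over couplings $\lambda$ of the weights $p$ and $p'$. Covariances may be singular. When they all vanish, the mixtures are discrete measures and MAW equals $W$, so one notation covers both representations.

A point of the Grassmann manifold $\operatorname{Gr}(q,d)$, $1\le q<d$, is represented by a matrix $A\in\R^{d\times q}$ with $A^\top A=I_q$. Tangent vectors at $A$ are matrices $H$ with $A^\top H=0$. The geodesic with initial velocity $H$ is
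\begin{equation}
\Exp_A(tH)=e^{t\Omega}A,\qquad \Omega=HA^\top-AH^\top,\qquad \|\Omega\|=\sqrt2\,\|H\|.
\label{eq:geo}
\end{equation}
We write $d_{\mathrm{Gr}}$ for geodesic distance. The letter $C$ denotes an absolute constant that may change between occurrences, and $\widetilde O$ hides logarithmic factors.

\section{Method}
\label{sec:method}

\subsection{The Objective and Its Coupling Gradients}

There are $n$ subjects. For a pair $\vartheta$ of distinct subjects, let $D^{(\vartheta)}(A)$ be the squared MAW distance between their images under $x\mapsto A^\top x$. Let $V_B(A)$ and $V_W(A)$ be the averages of these costs over the selected between-class and within-class pairs. Where $V_W(A)>0$, the OTAF objective is
\[
F(A)=V_B(A)/V_W(A).
\]

Suppose the two subjects of a pair have components $N(\mu_i,\Sigma_i)$ and $N(\mu'_j,\Sigma'_j)$. A \emph{scatter matrix} of the pair is
\begin{equation}
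S=\sum_{ij}\lambda_{ij}\{(\mu_i-\mu'_j)(\mu_i-\mu'_j)^\top+R_{ij}R_{ij}^\top\},
\qquad R_{ij}=\Sigma_i^{1/2}O_{ij}-(\Sigma'_j)^{1/2},
\label{eq:scatter}
\end{equation}
where $\lambda$ couples the weights and the $O_{ij}$ are orthogonal $d\times d$ matrices.

\begin{lemma}[Scatter form]
\label{lem:scatter}
The scatter matrices of a pair form a compact semialgebraic set of positive semidefinite matrices, and $D^{(\vartheta)}(A)=\min_S\tr(A^\top SA)$.
\end{lemma}

For a minimizer $S$, we call $g=2(I_d-AA^\top)SA$ a \emph{coupling gradient} of $D^{(\vartheta)}$ at $A$. Averaging over pairs gives coupling gradients $g_B$ of $V_B$ and $g_W$ of $V_W$, and hence the direction
\begin{equation}
G=\{g_B-F(A)g_W\}/V_W(A).
\label{eq:G}
\end{equation}
A differentiable function has the same gradient as any quadratic that touches it from above. Thus Eq.~\eqref{eq:G} agrees with the direction of \citet{LiLin} whenever their formula is defined. We measure a between-class tie by
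\[
J(A)=\max\{\|g_B-g'_B\|:\ g_B,g'_B\text{ are coupling gradients of }V_B\text{ at }A\}.
\]

\subsection{The Exact-Gradient Iteration with Ties}

Fix $\omega\in(0,1)$ and a start $A_0$ with $V_W(A_0)>0$. Iteration $\tau$ has three steps.
\begin{enumerate}[itemsep=1pt]
\item Solve the transport problems at $A_\tau$, breaking ties arbitrarily, and form $G_\tau$ by Eq.~\eqref{eq:G}.
\item For $\alpha=2^{-j}\min\{1,\|G_\tau\|^{-1}\}$, $j=0,1,\ldots$, let $A'$ be the $Q$-factor of $A_\tau+\alpha G_\tau$.
\item Take as $A_{\tau+1}$ the first trial with $V_W(A')>0$ and
\begin{equation}
F(A')\ge F(A_\tau)+\omega\alpha\|G_\tau\|^2,
\label{eq:armijo}
\end{equation}
and call its step size $\alpha_\tau$. If $G_\tau=0$ or no trial passes, set $A_{\tau+1}=A_\tau$ and $\alpha_\tau=0$.
\end{enumerate}
This is the idealized iteration of Li and Lin, completed by the last convention. They assume that $\{F\ge F(A_0)\}$ is compact and has a neighborhood on which (i) $V_W$ is bounded away from zero, (ii) all optimal couplings of each pair have the same derivative, (iii) projected GMM covariances are uniformly positive definite, and (iv) $\grad F$ is Lipschitz. They conclude that backtracking is finite, that $\|G_\tau\|\to0$, and that accumulation points are stationary. The next result assumes none of these conditions.

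\begin{theorem}[Convergence for arbitrary inputs]
\label{thm:det}
For all empirical or GMM inputs, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Backtracking is finite whenever $(1-\omega)V_W(A_\tau)\|G_\tau\|>J(A_\tau)$.
\item Either $F(A_\tau)\to\infty$, or $\sum_\tau d_{\mathrm{Gr}}(A_\tau,A_{\tau+1})<\infty$ and the limit $\bar A$ of the subspaces satisfies
\begin{equation}
\limsup_{\tau\to\infty}V_W(A_\tau)\|G_\tau\|\le\frac{J(\bar A)}{1-\omega}.
\label{eq:limit}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:det}. Its finite-length part adapts the arguments of \citet{Kurdyka} and \citet{AMA}. Under conditions (i)--(iv), $F$ is bounded and $J=0$ on the superlevel set, so we recover the original theorem with convergence of the whole sequence added. More generally, $\|G_\tau\|\to0$ as soon as $V_W(\bar A)>0$ and $J(\bar A)=0$. Within-class ties, and between-class ties away from the limit, play no role.

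It remains to bound $J$. For one retained direction, general position is enough.

\begin{proposition}[One direction]
\label{prop:one}
Let $q=1$. Suppose the inputs are empirical, the cells have a joint density, and every cell has mass at most $p$. Let $\Delta$ be the diameter of the set of all cells. Almost surely, $J(a)\le4(d-1)p\Delta^2$ for every direction $a$.
\end{proposition}

This argument relies on sorting. When $q\ge2$, two optimal matchings can differ along a cycle through all the cells, and a different idea is needed.

\subsection{Smoothness from Sampling}

In the rest of this section, subject $k$ is the uniform empirical measure of $m$ independent draws from a population $\cP_k$, and different subjects are independent. The common size $m$ is also assumed in the sample-size analysis of Li and Lin. We impose two conditions on each $X\sim\cP_k$.
\begin{enumerate}[label=(A\arabic*),itemsep=1pt]
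\item $E\exp(\langle v,X\rangle^2/\sigma^2)\le2$ for every unit vector $v$.
\item $X$ has a density, and for every skew-symmetric $\Omega$ the Hellinger distance between the laws of $X$ and $e^\Omega X$ is at most $\kappa\|\Omega\|$.
\end{enumerate}
Here the Hellinger distance between densities $\rho$ and $\rho'$ is $\|\sqrt\rho-\sqrt{\rho'}\|_{L^2}$.

Condition (A2) bounds the Fisher information for a rotation. Given (A1), it holds with $\kappa=\sigma/s$ whenever $X=X_0+s\xi$ with $\xi\sim N(0,I_d)$ independent of $X_0$. Indeed, the squared Hellinger distance is at most the Kullback--Leibler divergence, which by convexity is at most $E\|(e^\Omega-I_d)X_0\|^2/(2s^2)\le\sigma^2\|\Omega\|^2/(2s^2)$. Thus the conditions cover every sub-Gaussian population observed with Gaussian noise, and every GMM whose covariances are at least $s^2I_d$. No log-concavity or regularity of transport maps is required.

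The following fact about random matchings drives the analysis.

\begin{proposition}[Convexity in the population]
\label{prop:convex}
Fix $y_1,\ldots,y_m\in\R^q$ and let
\[
T(x_1,\ldots,x_m)=\min_\pi\sum_{i=1}^m\|x_i-y_{\pi(i)}\|^2,
\]
where $\pi$ ranges over permutations. Then $\Psi(\mu)=\int T\,d\mu^{\otimes m}$ is convex under mixtures of probability measures $\mu$ with finite second moments.
\end{proposition}

Put $\bar D^{(\vartheta)}(A)=E\,D^{(\vartheta)}(A)$. For $m\ge3$ and a failure probability $\delta\in(0,1)$, define
\begin{equation}
\eta_m=\sqrt{(1+\kappa)\log m}\,\left\{\frac{d\log m+\log(n/\delta)}{m}\right\}^{1/4}.
\label{eq:eta}
\end{equation}

\begin{theorem}[Smoothness uniformly in the sample size]
\label{thm:smooth}
Assume (A1) and (A2), and let $L=8\sigma^2(1+8\kappa\sqrt q)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For every $m\ge1$, each $\bar D=\bar D^{(\vartheta)}$ is differentiable, and for all $A$ and tangent $H$,
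\begin{equation}
|\bar D(\Exp_AH)-\bar D(A)-\langle\grad\bar D(A),H\rangle|\le\tfrac L2\|H\|^2.
\label{eq:taylor}
\end{equation}
\item Suppose $m\ge3$ and $\eta_m\le1$. With probability at least $1-\delta$, all scatter matrices have operator norm at most $C\sigma^2$, and
\begin{equation}
|D^{(\vartheta)}(A)-\bar D^{(\vartheta)}(A)|\le\frac{Cq^{3/2}\sigma^2\eta_m^2}{1+\kappa},
\qquad
\|g-\grad\bar D^{(\vartheta)}(A)\|\le Cq\sigma^2\eta_m
\label{eq:uniform}
\end{equation}
for every pair $\vartheta$, every $A$, and every coupling gradient $g$ of $D^{(\vartheta)}$ at $A$.
\end{enumerate}
\end{theorem}

Appendix~\ref{ap:smooth} proves Proposition~\ref{prop:convex} and part (a), and Appendix~\ref{ap:sample} proves part (b). Part (a) says more than that averaging smooths a function. Applying (A2) to the whole sample would give a constant growing like $\sqrt m$, which would cancel the gain from concentration. Proposition~\ref{prop:convex} lets us rotate a single cell in place of all $m$ cells and so removes this factor.

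\subsection{Sample Size and Iteration Bounds}

We can now state the main result.

\begin{theorem}[Convergence from a polynomial sample]
\label{thm:main}
On the event of Theorem~\ref{thm:smooth}(b), the following holds for all selected pair sets, all starts, and all ways of breaking ties. Suppose $V_W(A_\tau)\ge\nu>0$ for all $\tau$. Put $\chi=q\sigma^2/\nu$, and let
\[
\varepsilon\ge C\chi\eta_m/(1-\omega).
\]
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Whenever $\|G_\tau\|>\varepsilon$, backtracking accepts a step $\alpha_\tau\ge(1-\omega)/\{C\chi(\chi+\kappa)\}$.
\item The subspaces converge, and the number of iterations with $\|G_\tau\|>\varepsilon$ is at most
\[
\frac{C\chi^2(\chi+\kappa)}{\omega(1-\omega)\,\varepsilon^2}.
\]
\item At every iterate, the one-sided derivative of $F$ in every unit tangent direction $H$ satisfies $|F'(A_\tau;H)|\le\|G_\tau\|+C\chi^2\eta_m$.
\end{enumerate}
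\end{theorem}

The proof is in Appendix~\ref{ap:sample}. For fixed $\omega$ and $\varepsilon\le1$, a gradient tolerance $\varepsilon$ is therefore met with
\[
m=\widetilde O\{(1+\kappa)^2\chi^4\,d/\varepsilon^4\}
\]
cells per subject. With $\chi^8$ in place of $\chi^4$, all directional derivatives at the stopping point are at most $2\varepsilon$. The retained dimension enters only through $\chi$, which compares the scale $q\sigma^2$ of the projected data with the within-class variation. Because the event is uniform, the theorem allows the data-dependent pair selection and initialization screening of Li and Lin.

Part (c) controls all optimal couplings at once, although the algorithm computes only one for each pair. The sole remaining path condition is the bound on $V_W(A_\tau)$, which can be observed during the run. It also follows from the population condition used in the stability analysis of Li and Lin. Let $V_B^0$, $V_W^0$ and $F^0$ be defined from the Wasserstein distances between the projected populations, for fixed pair sets.

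\begin{corollary}[Population conditions]
\label{cor:pop}
Assume (A1), (A2), and $V_W^0(A)\ge2\nu>0$ for all $A$. If $C\chi\sqrt q\,\eta_m^2\le1$, then $V_W\ge\nu$ everywhere on the event of Theorem~\ref{thm:smooth}(b). Moreover, $F^0$ is differentiable, and the limit $\bar A$ of the iteration satisfies $\|\grad F^0(\bar A)\|\to0$ in probability as $m\to\infty$, uniformly over starts and tie-breaking.
\end{corollary}

The polynomial rate in Theorem~\ref{thm:main} concerns the empirical objective, as does the original convergence theorem. We do not claim that rate for $\grad F^0$, which also carries the bias of empirical transport.

\section{Examples}
\label{sec:examples}

Two examples show that the error terms above cannot be dropped. In both, the solver returns vertex couplings, as the simplex method does. Appendix~\ref{ap:examples} contains the proofs.

\begin{proposition}[No sample size gives exact convergence of the gradient]
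\label{prop:floor}
Let $d=2$ and $q=1$. One class has populations $\cP_1=N(0,s^2I_2)$ and $\cP_2=N(0,I_2)$, the other has $\cP_3=\frac12N(0,4I_2)+\frac12N(0,16I_2)$, and all pairs are used. If $s>0$ is small enough, then almost surely, for all large $m$,
\[
\liminf_{\tau\to\infty}\|G_\tau\|>0
\]
from all but countably many starts.
\end{proposition}

These populations satisfy the assumptions of Corollary~\ref{cor:pop}. By Theorem~\ref{thm:det}, each such run converges to a between-class tie. Large samples thus make ties small, but they do not keep the iteration away from them.

For fitted GMMs the number of components stays fixed, so ties need not even become small.

\begin{proposition}[A nonstationary limit]
\label{prop:jam}
For every $\omega\in(0,1)$, there are GMM inputs in $\R^3$ with identity covariances, and selected pairs with $V_W\equiv1$ for $q=1$, such that the following holds. From an open set of starts, the iteration converges to a direction at which $F$ has a positive directional derivative. This persists under small changes of the mixture parameters.
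\end{proposition}

The mechanism of the second example is the one analyzed by \citet{Asl}.

\section{Conclusion and Discussion}
\label{sec:discuss}

We have replaced the smoothness conditions in the OTAF convergence theorem by a single quantity, the size of the between-class tie at the limit. For sampled clouds this quantity is uniformly small once $m$ is nearly linear in $d$, and the unmodified iteration then has the familiar $O(\varepsilon^{-2})$ rate down to an explicit tolerance. Some positive tolerance is unavoidable.

The analysis assumes exact transport solutions and exact arithmetic. We do not know the best exponent in Eq.~\eqref{eq:eta}; Proposition~\ref{prop:one} shows that the limiting tolerance decays faster when $q=1$. The exchange argument uses equal cloud sizes and equal masses, and extending Theorem~\ref{thm:smooth} to unequal sizes remains open. Finally, Theorem~\ref{thm:smooth} concerns individual pair costs, so it also applies to the squared projected distances that are maximized in max-sliced and projection robust transport.

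\appendix

\section{Scatter Matrices and the Line Search}
\label{ap:line}

\paragraph{Proof of Lemma~\ref{lem:scatter}.}
The set in Eq.~\eqref{eq:scatter} is a polynomial image of a compact semialgebraic set. Put $M_i=A^\top\Sigma_iA$ and $M'_j=A^\top\Sigma'_jA$. Then
\[
\min_{O_{ij}}\|A^\top R_{ij}\|^2=\tr M_i+\tr M'_j-2\|(\Sigma'_j)^{1/2}AA^\top\Sigma_i^{1/2}\|_*,
\]
where $\|\cdot\|_*$ is the nuclear norm. The nonzero squared singular values of the last matrix are the nonzero eigenvalues of $M_iM'_j$. The minimum is therefore the covariance term of Eq.~\eqref{eq:gauss} for the projected components. Minimizing over $\lambda$ finishes the proof. \qed

\paragraph{Elementary estimates.}
Let $\Lambda$ bound the operator norms of all scatter matrices, and hence of their averages. The geodesic in Eq.~\eqref{eq:geo} has velocity $H$ and acceleration $-AH^\top H$ at zero. The second derivative of $\tr(A^\top SA)$ along it is thus $2\tr(H^\top SH)-2\tr(H^\top HA^\top SA)$, a difference of two numbers in $[0,2\Lambda\|H\|^2]$. The same bound holds at every point of the geodesic. For $A'=\Exp_AH$ we obtain
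\begin{equation}
|\tr(A'^\top SA')-\tr(A^\top SA)-\langle2(I_d-AA^\top)SA,H\rangle|\le\Lambda\|H\|^2.
\label{eq:quad}
\end{equation}
Let $V$ be a pair cost, $V_B$, or $V_W$, and let $g$ be one of its coupling gradients at $A$. Equation~\eqref{eq:quad} and the identity $\sqrt{V(A)}=\min_S\|S^{1/2}A\|$ give
\begin{gather}
V(\Exp_AH)\le V(A)+\langle g,H\rangle+\Lambda\|H\|^2,
\label{eq:upper}\\
V\le q\Lambda,\qquad \|g\|^2\le4\Lambda V(A),\qquad
|\sqrt{V(A')}-\sqrt{V(A)}|\le\sqrt\Lambda\,\|A'-A\|,
\label{eq:basic}
\end{gather}
the last for any two orthonormal matrices.

We also need a chain rule. If a curve of orthonormal matrices $A(s)$ and the function $V\{A(s)\}$ are both differentiable at $s$, then every coupling gradient $g$ at $A(s)$ satisfies
\begin{equation}
\tfrac{d}{ds}V\{A(s)\}=\langle g,\dot A(s)\rangle.
\label{eq:chain}
\end{equation}
Indeed, the minimizing quadratic touches $V$ from above, so the derivative is $\langle2SA,\dot A\rangle$. This equals $\langle g,\dot A\rangle$ because $A^\top\dot A$ is skew-symmetric.

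\begin{lemma}[Acceptance of a trial]
\label{lem:step}
Let $w=V_W(A)>0$ and $r=F(A)$, and let $G\ne0$ be given by Eq.~\eqref{eq:G}. Suppose that $\beta,L'\ge0$ and
\begin{equation}
V_B(\Exp_AH)\ge V_B(A)+\langle g_B,H\rangle-\beta\|H\|-L'\|H\|^2
\qquad\text{for }\|H\|\le t_0.
\label{eq:lower}
\end{equation}
Put $K=\{L'+(1+r)\Lambda\}/w$. A step size $\alpha>0$ is accepted if $\alpha\|G\|\le t_0$ and
\[
\frac{\beta}{w\|G\|}+9\alpha K\le1-\omega.
\]
\end{lemma}

\begin{proof}
Write $t=\alpha\|G\|$ and $x=\alpha K\le1/9$. Equations~\eqref{eq:G} and~\eqref{eq:basic} give
\begin{equation}
\|G\|\le3(1+r)\sqrt{\Lambda/w},\qquad \|G\|_\op\le2(1+r)\Lambda/w.
\label{eq:Gbound}
\end{equation}
The trial subspace is that of $A'=\Exp_AH$, where $H$ is obtained from $\alpha G$ by applying $\arctan$ to its singular values. Hence $\|H\|\le t$ and $\|H-\alpha G\|\le\|\alpha G\|_\op^2\,t/3\le\frac43x^2t$. By Eqs.~\eqref{eq:upper} and~\eqref{eq:lower},
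\[
\frac{V_B(A')-rV_W(A')}{wt\|G\|}\ge1-\tfrac43x^2-\frac{\beta}{w\|G\|}-x
\ge\omega+8x-\tfrac43x^2\ge\omega(1+3x)^2.
\]
Equations~\eqref{eq:basic} and~\eqref{eq:Gbound} give $|\sqrt{V_W(A')/w}-1|\le t\sqrt{\Lambda/w}\le3x$. Thus $0<V_W(A')\le w(1+3x)^2$, and $F(A')-r\ge\omega t\|G\|$. This is Eq.~\eqref{eq:armijo}.
\end{proof}

\section{Convergence Proofs for Arbitrary Inputs}
\label{ap:det}

\paragraph{A local lower bound.}
Fix a subspace $\bar A$ and $\epsilon>0$. We claim that Eq.~\eqref{eq:lower} holds with $\beta=J(\bar A)+\epsilon$, $L'=\Lambda$ and a fixed $t_0>0$, for all $A$ near $\bar A$ and all $g_B$. Let $S$ be the averaged scatter matrix that defines $g_B$, and let $S'$ be optimal for $V_B$ at $A'=\Exp_AH$. With $P=AA^\top$, Eq.~\eqref{eq:quad} gives
\begin{align*}
V_B(A')-V_B(A)&\ge\tr(A'^\top S'A')-\tr(A^\top S'A)\\
&\ge\langle g_B,H\rangle-\|2(I_d-P)(S'-S)P\|\,\|H\|-\Lambda\|H\|^2.
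\end{align*}
As $A$ and $A'$ tend to $\bar A$, every limit of $S$ or $S'$ is optimal at $\bar A$. By compactness, the upper limit of $\|2(I_d-P)(S'-S)P\|$ is at most $J(\bar A)$. This proves the claim.

\paragraph{Proof of Theorem~\ref{thm:det}(a).}
Take $\bar A=A_\tau$ and $\epsilon$ so small that $\beta<(1-\omega)V_W(A_\tau)\|G_\tau\|$. Lemma~\ref{lem:step} then accepts all sufficiently small step sizes. \qed

\paragraph{Proof of Theorem~\ref{thm:det}(b).}
We use two facts about semialgebraic sets \citep{vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $(0,s_0)$ is $C^1$, monotone and of constant sign on a smaller interval of the same form.

The values $F(A_\tau)$ are nondecreasing. Suppose they have a finite limit $r^*$, and put $s_\tau=r^*-F(A_\tau)$. If some $s_\tau=0$, Eq.~\eqref{eq:armijo} shows that the sequence is constant from then on. Otherwise the range of $F$, which is semialgebraic, contains $r^*-s$ for all small $s>0$. Let $\gamma(s)$ be the infimum of $\|G\|$ over all $A$ with $F(A)=r^*-s$ and all choices of optimal scatter matrices at $A$. This function is semialgebraic.

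Select semialgebraically such a point $A(s)$, with a direction $G(s)$ satisfying $\|G(s)\|\le\max\{2\gamma(s),s\}$. Near zero, the functions $A(s)$, $V_B\{A(s)\}$ and $V_W\{A(s)\}$ are $C^1$. The entries of $A(s)$ are bounded and monotone, so $\|\dot A\|$ is integrable. Equation~\eqref{eq:chain} and the quotient rule give $\langle G(s),\dot A(s)\rangle=-1$. Therefore
\[
1/\max\{2\gamma(s),s\}\le\|\dot A(s)\|.
\]
The sign of $2\gamma(s)-s$ is constant near zero, and $1/s$ is not integrable. Hence $\gamma>0$ and $1/\gamma$ is integrable near zero. Being monotone, $1/\gamma$ has a nonincreasing integrable majorant $\psi$ there. For large $\tau$, Eq.~\eqref{eq:armijo} now gives
\[
d_{\mathrm{Gr}}(A_\tau,A_{\tau+1})\le\alpha_\tau\|G_\tau\|
\le\frac{s_\tau-s_{\tau+1}}{\omega\,\gamma(s_\tau)}
\le\frac1\omega\int_{s_{\tau+1}}^{s_\tau}\psi(s)\,ds.
\]
The path therefore has finite length and a limit $\bar A$.

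If $V_W(\bar A)=0$, then $V_B(\bar A)=0$ because $F(A_\tau)\le r^*$. Equation~\eqref{eq:basic} gives $g_B,g_W\to0$, and Eq.~\eqref{eq:limit} follows. Now let $V_W(\bar A)>0$, and suppose that $(1-\omega)V_W(A_\tau)\|G_\tau\|\ge J(\bar A)+2\epsilon$ for some $\epsilon>0$ and infinitely many $\tau$. Along these indices $K$ is bounded, and $\|G_\tau\|$ is bounded above and away from zero. The local lower bound and Lemma~\ref{lem:step} keep $\alpha_\tau$ away from zero for all large such $\tau$. Then $F$ increases by a fixed amount infinitely often, contradicting $r^*<\infty$. \qed

\paragraph{Proof of Proposition~\ref{prop:one}.}
Almost surely, the cell differences along any forest with $d$ edges are linearly independent. Call a cell \emph{tied} at $a$ if another cell of its subject has the same projection. A spanning forest of the tied groups has all its differences orthogonal to $a$, so it has at most $d-1$ edges. Hence at most $2(d-1)$ cells are tied.

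The optimal coupling of two measures on the line is unique. Two optimal couplings of the cells therefore agree outside the rows and columns of tied cells, and these carry mass at most $2(d-1)p$. A unit of mass with displacement $z$ contributes $2(I_d-aa^\top)zz^\top a$ to the gradient, which has norm at most $\|z\|^2\le\Delta^2$. The bound follows for each pair, and then for the average. \qed

\section{Convexity and Smoothness of the Expected Cost}
\label{ap:smooth}

\subsection{Proof of Proposition~\ref{prop:convex}}

For $m=1$ the functional is linear, so let $m\ge2$. Fix $x_3,\ldots,x_m$ and put $k(x,x')=T(x,x',x_3,\ldots,x_m)$. This kernel is symmetric and continuous, with at most quadratic growth.

\paragraph{Exchange inequality.}
For all $x,x',z,z'$,
\begin{equation}
k(x,x')+k(z,z')\ge\min\{k(x,z)+k(x',z'),\ k(x,z')+k(x',z)\}.
\label{eq:exchange}
\end{equation}
To see this, treat $x,x',z,z'$ as four distinct vertices. Color an optimal matching for $k(x,x')$ red and one for $k(z,z')$ blue. Every $y_j$, and every $x_i$ with $i\ge3$, meets one edge of each color. The vertices $x,x'$ meet only a red edge, and $z,z'$ only a blue edge. The alternating path from $x$ returns from the $y$-side along blue edges, so it ends at $z$ or $z'$. Swapping colors on this path preserves the total cost and produces two matchings that are feasible for one of the sums on the right of Eq.~\eqref{eq:exchange}.

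\paragraph{Decomposition into blocks.}
Let $b(x,x')=k(x,x')-k(x,0)-k(x',0)+k(0,0)$. Taking $z'=0$ in Eq.~\eqref{eq:exchange} gives
\[
b(x,x')\ge\min\{b(x,z),b(z,x')\}.
\]
The choice $z=0$ shows that $b\ge0$. For each $u>0$, the relation $b(x,x')>u$ is symmetric and transitive. It is therefore an equivalence relation on $\{x:b(x,x)>u\}$, and it relates no other points. Its classes are open, so they form a countable family $\mathcal B_u$.

Let $\xi=\mu'-\mu$, where $\mu$ and $\mu'$ are probability measures with finite second moments. Since $\xi$ has total mass zero and $b=\int_0^\infty1\{b>u\}\,du$, Fubini's theorem gives
\[
\iint k\,d\xi\,d\xi=\iint b\,d\xi\,d\xi=\int_0^\infty\sum_{B\in\mathcal B_u}\xi(B)^2\,du\ge0.
\]
The function $t\mapsto\Psi(\mu+t\xi)$ is a polynomial. By symmetry of $T$, its second derivative is $m(m-1)$ times the integral of $\iint k\,d\xi\,d\xi$ over $x_3,\ldots,x_m$ with respect to $(\mu+t\xi)^{\otimes(m-2)}$. This is nonnegative for $t\in[0,1]$. \qed

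\subsection{Proof of Theorem~\ref{thm:smooth}(a)}

For a nonzero matrix $M$, its singular value decomposition, Jensen's inequality and (A1) give
\begin{equation}
E\exp\frac{\|M^\top X\|^2}{\sigma^2\|M\|^2}\le2,\qquad
E\|M^\top X\|^2\le\sigma^2\|M\|^2,\qquad
E\|M^\top X\|^4\le2\sigma^4\|M\|^4.
\label{eq:moments}
\end{equation}
Let $X_i\sim\cP$ and $X'_j\sim\cP'$ be the cells of the pair. Let $A(t)=e^{t\Omega}A$ be a geodesic with $\|H\|=1$. We move the two projections separately and define
\[
\Phi(s,t)=\frac1m\,E\min_\pi\sum_i\|A(s)^\top X_i-A(t)^\top X'_{\pi(i)}\|^2,
\]
so that $\bar D\{A(t)\}=\Phi(t,t)$. The function $\Phi$ is continuous.

We will bound symmetric second differences of $\Phi$ as the increment tends to zero. It suffices to do so at $(0,0)$, since a change of base point rotates the populations and preserves (A1) and (A2). Such bounds imply the same bounds on distributional derivatives, by Schwarz's theorem: a continuous function on $\R$ whose upper symmetric second derivative is everywhere nonnegative is convex.

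The optimal permutation $\pi$ at $(0,0)$ is almost surely unique, because the costs of two permutations differ by a nonzero polynomial in the cells. By exchangeability, $(X,X')=(X_1,X'_{\pi(1)})$ is a coupling of $\cP$ and $\cP'$, and $\Phi(0,0)=E\|A^\top(X-X')\|^2$.

\paragraph{Upper bounds along the diagonals.}
Keeping $\pi$ fixed gives $\Phi(t,\pm t)\le E\|A(t)^\top X-A(\pm t)^\top X'\|^2$, with equality at $t=0$. The second derivative of the right side at zero is
\[
2E\|H^\top(X\mp X')\|^2-2E\|HA^\top(X-X')\|^2\le8\sigma^2.
\]
Thus, in the sense of distributions,
\begin{equation}
(\partial_s\pm\partial_t)^2\Phi\le8\sigma^2.
\label{eq:diag}
\end{equation}

\paragraph{Lower bounds along the axes.}
Let $\Delta_s$ be the change in the unnormalized optimal cost when only $A^\top X_1$ is replaced by $A(s)^\top X_1$. Let $f(x)$ be the expected unnormalized cost when the first projected cell is fixed at $x$ and all other cells are projected by $A$. Put
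\[
u_s(x)=f\{A(s)^\top x\}-f(A^\top x),\qquad\text{so that}\qquad u_s(X_1)=E(\Delta_s\mid X_1).
\]
Condition on the second sample, and apply Proposition~\ref{prop:convex} on the segment from the law of $A^\top X_1$ to that of $A(s)^\top X_1$. A convex function lies above its tangent. The derivative of $\Psi$ contains a factor $m$ that cancels the normalization of $\Phi$, so
\begin{equation}
\Phi(s,0)-\Phi(0,0)\ge E\,u_s(X_1).
\label{eq:onecell}
\end{equation}
Let $\cP_s$ be the law of $e^{s\Omega}X_1$. Since $A(s)^\top=A^\top e^{-s\Omega}$, we have $u_s(e^{s\Omega}x)=-u_{-s}(x)$. Add Eq.~\eqref{eq:onecell} for $s$ and $-s$, and then use the Cauchy--Schwarz inequality, (A2) and Jensen's inequality:
\begin{align}
\Phi(s,0)+\Phi(-s,0)-2\Phi(0,0)&\ge\int u_s\,d(\cP-\cP_s)\notag\\
&\ge-\sqrt2\,\kappa|s|\,\{(E\Delta_s^2)^{1/2}+(E\Delta_{-s}^2)^{1/2}\}.
\label{eq:hell}
\end{align}
Uniqueness of $\pi$ gives $\Delta_s/s\to2\langle A^\top(X-X'),H^\top X\rangle$ almost surely. The quotient is dominated by $2\|X_1\|(\|X_1\|+\max_j\|X'_j\|)$, which is square integrable. By Eq.~\eqref{eq:moments},
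\[
\lim_{s\to0}\frac{E\Delta_s^2}{s^2}
\le4\{E\|A^\top(X-X')\|^4\}^{1/2}\{E\|H^\top X\|^4\}^{1/2}\le32q\sigma^4.
\]
Inserting this in Eq.~\eqref{eq:hell}, and repeating the argument for the other subject, gives
\begin{equation}
\partial_s^2\Phi\ge-16\kappa\sqrt q\,\sigma^2,\qquad \partial_t^2\Phi\ge-16\kappa\sqrt q\,\sigma^2.
\label{eq:axes}
\end{equation}

\paragraph{Combining the bounds.}
We have $(\partial_s+\partial_t)^2=2\partial_s^2+2\partial_t^2-(\partial_s-\partial_t)^2$. Equations~\eqref{eq:diag} and~\eqref{eq:axes} therefore give
\[
-L\le(\partial_s+\partial_t)^2\Phi\le8\sigma^2.
\]
These inequalities hold pointwise for mollifications of $\Phi$, which converge locally uniformly. Hence $t\mapsto\Phi(t,t)$ has an $L$-Lipschitz derivative.

To identify this derivative, let $\bar S=E(X-X')(X-X')^\top$, which depends on $A$ but not on $H$. Then
\begin{equation}
\|\bar S\|_\op\le4\sigma^2,\qquad
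\bar D(A')\le\tr(A'^\top\bar SA')\quad\text{for all }A',\text{ with equality at }A'=A.
\label{eq:Sbar}
\end{equation}
The derivative at zero is thus $\langle2(I_d-AA^\top)\bar SA,H\rangle$, which is linear in $H$. Taylor's formula along each geodesic proves differentiability and Eq.~\eqref{eq:taylor}. \qed

\section{Sample-Size Calculations}
\label{ap:sample}

\subsection{Proof of Theorem~\ref{thm:smooth}(b)}

The condition $\eta_m\le1$ implies $m\ge d\log m+\log(n/\delta)$, and in particular $m>q$.

\paragraph{Scatter matrices.}
For a subject and a unit vector $v$, (A1) gives $\Pr(\sum_i\langle v,X_i\rangle^2>\sigma^2t)\le2^me^{-t}$. Take $t=Cm$ and a union bound over the subjects and a $1/4$-net of the sphere with at most $9^d$ points. With probability at least $1-\delta/2$, every empirical second-moment matrix has operator norm at most $C\sigma^2$. Since $(x-x')(x-x')^\top\preceq2xx^\top+2x'x'^\top$, we may then take $\Lambda=C\sigma^2$.

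\paragraph{Values.}
Put $u=q\{d\log m+\log(n/\delta)\}$. We show that, outside a further event of probability $\delta/2$,
\begin{equation}
\zeta:=\max_\vartheta\sup_A|D^{(\vartheta)}(A)-\bar D^{(\vartheta)}(A)|\le Cq\sigma^2\sqrt{u/m}\,\log m.
\label{eq:zeta}
\end{equation}
This is the first bound in Eq.~\eqref{eq:uniform}. If $u>m$, it holds because both costs lie in $[0,Cq\sigma^2]$. Assume $u\le m$, and fix a pair and a projection $A$.

For each of the $2m$ cells, let $Z=\|A^\top X\|^2/(q\sigma^2)$. Put $z=2\log(2m)$, and let $R$ be the sum of $Z\,1\{Z>z\}$ over these cells. By Eq.~\eqref{eq:moments},
\[
E\exp(Z\,1\{Z>z\}/2)\le1+2e^{-z/2}=1+1/m.
\]
Hence $Ee^{R/2}\le e^2$, so $ER\le4$ and $\Pr(R>4+2v)\le e^{-v}$ for $v>0$.

Let $D^c$ be the cost after moving each projected cell to its nearest point in the centered ball of squared radius $q\sigma^2z$. This operation does not increase distances, and it changes a ground cost only if an endpoint lies outside the ball. Therefore $0\le D-D^c\le4q\sigma^2R/m$. Changing one cell changes $D^c$ by at most $4q\sigma^2z/m$. The bounded-differences inequality \citep{McDiarmid} gives $|D^c-ED^c|\le4q\sigma^2z\sqrt{v/m}$ with probability at least $1-2e^{-v}$. With probability at least $1-3e^{-v}$, it follows that
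\[
|D(A)-\bar D(A)|\le4q\sigma^2\{z\sqrt{v/m}+(4+2v)/m\}.
\]
The orthonormal matrices have a $1/m$-net with at most $(3m\sqrt q)^{dq}\le e^{3u}$ points. Take $v=Cu$ and a union bound over the net and all pairs. By Eqs.~\eqref{eq:basic} and~\eqref{eq:Sbar}, both $D$ and $\bar D$ are $C\sigma^2\sqrt q$-Lipschitz, so the bound extends from the net to all $A$. This proves Eq.~\eqref{eq:zeta}.

\paragraph{Gradients.}
We pass from values to gradients by the square-root argument familiar for weakly convex functions \citep{Davis}. Apply Eq.~\eqref{eq:upper} to $D$ and Eq.~\eqref{eq:taylor} to $\bar D$. For every coupling gradient $g$ and every tangent $H$,
\[
\langle\grad\bar D(A)-g,H\rangle\le2\zeta+(\Lambda+L/2)\|H\|^2.
\]
Optimizing over $H$ gives
\begin{equation}
\|g-\grad\bar D(A)\|^2\le8\zeta(\Lambda+L/2).
\label{eq:root}
\end{equation}
Since $\Lambda+L/2\le C(1+\kappa)\sqrt q\,\sigma^2$, the right side is at most $Cq^2\sigma^4\eta_m^2$. \qed

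\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:pop}}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $e=Cq\sigma^2\eta_m$ be the gradient bound in Eq.~\eqref{eq:uniform}. Let $V$ be $V_B$ or $V_W$, and let $\bar V$ be the average of $\bar D^{(\vartheta)}$ over the same pairs. Along a unit-speed geodesic, $V-\bar V$ is Lipschitz. By Eq.~\eqref{eq:chain}, its derivative has absolute value at most $e$ almost everywhere. Together with Eqs.~\eqref{eq:taylor} and~\eqref{eq:uniform}, this gives, for every coupling gradient $g$ and every tangent $H$,
\begin{equation}
|V(\Exp_AH)-V(A)-\langle g,H\rangle|\le2e\|H\|+\tfrac L2\|H\|^2.
\label{eq:inexact}
\end{equation}
Thus Lemma~\ref{lem:step} applies with $\beta=2e$, $L'=L/2$ and $t_0=\infty$.

Since $\nu\le V_W(A_\tau)\le Cq\sigma^2$ and $V_B\le Cq\sigma^2$, we have $\chi\ge1/C$ and $F(A_\tau)\le C\chi$. Consequently $K\le C\chi(\chi+\kappa)$ at every iterate, and $\|G_\tau\|\le C\chi^2$ by Eq.~\eqref{eq:Gbound}.

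Suppose $\|G_\tau\|>\varepsilon$. The lower bound on $\varepsilon$ ensures that $\beta/\{V_W(A_\tau)\|G_\tau\|\}\le(1-\omega)/2$. Every $\alpha\le(1-\omega)/(18K)$ is then accepted, and halving gives
\[
\alpha_\tau\ge\min\Bigl\{1,\frac1{\|G_\tau\|},\frac{1-\omega}{36K}\Bigr\}\ge\frac{1-\omega}{C\chi(\chi+\kappa)}.
\]
This proves (a). Each such iteration increases $F$ by at least $\omega\alpha_\tau\varepsilon^2$, no iteration decreases it, and $0\le F(A_\tau)\le C\chi$. This gives the count in (b), and convergence follows from Theorem~\ref{thm:det}.

Finally, $V_B$ and $V_W$ are semiconcave along geodesics, so their one-sided derivatives exist. By Eq.~\eqref{eq:inexact}, in a unit direction $H$ these differ from $\langle g_B,H\rangle$ and $\langle g_W,H\rangle$ by at most $2e$. The quotient rule gives
\[
|F'(A_\tau;H)-\langle G_\tau,H\rangle|\le2e\{1+F(A_\tau)\}/\nu\le C\chi^2\eta_m,
\]
which proves (c). \qed

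\paragraph{Proof of Corollary~\ref{cor:pop}.}
Let $D^0$ be the population cost of a pair. The pair $(X,X')$ in Appendix~\ref{ap:smooth} couples the populations, so $\bar D\ge D^0$. Hence $V_W\ge2\nu-\zeta\ge\nu$ under the stated condition.

Write $\widehat\cP$ and $\widehat\cP'$ for the two empirical measures. The triangle inequality gives
\[
\sup_A|\sqrt{D(A)}-\sqrt{D^0(A)}|\le W(\widehat\cP,\cP)+W(\widehat\cP',\cP'),
\]
and the right side tends to zero in mean square. Thus $\bar D\to D^0$ uniformly. The gradients $\grad\bar D(A)$ are bounded by Eq.~\eqref{eq:Sbar}. Passing to a convergent subsequence shows that $D^0$ also satisfies Eq.~\eqref{eq:taylor}, so $F^0$ is differentiable.

Equation~\eqref{eq:root} now holds with $D^0$ in place of $\bar D$ and $\sup_A|D-D^0|$ in place of $\zeta$. Hence every direction $G$ in Eq.~\eqref{eq:G} is close to $\grad F^0(A)$, with an error that tends to zero in probability uniformly in $A$ and in the couplings. By Theorem~\ref{thm:main}(b) and compactness of the scatter sets, some direction at $\bar A$ has norm at most $C\chi\eta_m/(1-\omega)$. Taking $\delta=1/m$ finishes the proof. \qed

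\section{Proofs for the Examples}
\label{ap:examples}

\paragraph{Proof of Proposition~\ref{prop:floor}.}
Consider any three subject distributions $\mathcal Q_k$, with second moments $M_k^2$. For any couplings, the averaged scatter matrices satisfy
\[
\frac{\tr S_B}{\tr S_W}\ge\varrho:=\frac{W^2(\mathcal Q_1,\mathcal Q_3)+W^2(\mathcal Q_2,\mathcal Q_3)}{2(M_1+M_2)^2}.
\]
We first show that
\begin{equation}
\min_aV_W(a)>0\qquad\text{and}\qquad\max_aF(a)<\varrho.
\label{eq:gap}
\end{equation}
Take $\mathcal Q_k=\cP_k$ with $s=0$, and let $w$ be the Wasserstein distance between the one-dimensional marginals of $\cP_2$ and $\cP_3$. By rotation invariance, $V_W\equiv1$ and $F\equiv(20+2w^2)/4$, while $\varrho=\{20+W^2(\cP_2,\cP_3)\}/4$. We have $W^2(\cP_2,\cP_3)\ge2w^2$. Equality would make an optimal coupling $(X,Y)$ optimal in each coordinate, so that each coordinate of $Y$ is a function of the same coordinate of $X$. The coordinates of $Y\sim\cP_3$ would then be independent. They are not, since $E(Y_1^2Y_2^2)=136\ne100$. So Eq.~\eqref{eq:gap} holds at $s=0$.

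All quantities in Eq.~\eqref{eq:gap} are continuous in the distributions with respect to $W$. The inequalities therefore hold for small $s>0$, and almost surely for the empirical measures when $m$ is large. Fix such a sample.

Vertex couplings are permutations, so there are finitely many fixed-coupling ratios $R(a)=a^\top S_Ba/a^\top S_Wa$, each with $S_W$ positive definite. In two dimensions, a nonconstant $R$ has exactly two critical lines, its minimizer and its maximizer. Let $\mathcal Z$ be the finite set of these minimizers.

By Theorem~\ref{thm:det}, the lines $a_\tau$ converge to some $\bar a$. Suppose $G_\tau\to0$ along a subsequence. We may assume that the same $R$ is used throughout this subsequence. Then $\bar a$ is critical for $R$, and
\[
R(\bar a)=F(\bar a)<\varrho\le\tr S_B/\tr S_W\le\max R.
\]
Thus $\bar a$ is the unique minimizer of $R$. Monotonicity gives $R(a_\tau)=F(a_\tau)\le F(\bar a)=R(\bar a)$ along the subsequence, so $a_\tau=\bar a\in\mathcal Z$ at a finite iteration.

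In terms of the angle $\theta$ of $a$, each update is one of the countably many maps
\[
\theta\mapsto\theta,\qquad\theta\mapsto\theta\pm\arctan2^{-j},\qquad\theta\mapsto\theta+\arctan\{2^{-j}R'(\theta)\}.
\]
These are analytic and nonconstant, so each point has countably many preimages. Only countably many starts can therefore reach $\mathcal Z$. \qed

\paragraph{Proof of Proposition~\ref{prop:jam}.}
All covariances are $I_3$, so only the means contribute to the costs. Let $e_1,e_2,e_3$ be the coordinate vectors. Select one between-class pair of equally weighted two-component mixtures, with means $\pm e_1$ and $\pm e_2+\sqrt{1+\omega/2}\,e_3$. Select three within-class pairs of single Gaussians, with means $0$ and $\sqrt3\,e_i$ for $i=1,2,3$. On the unit sphere, $V_W\equiv1$ and
\[
F=\min\{F_+,F_-\},\qquad F_\pm(a)=1+\tfrac\omega2a_3^2\pm2a_1a_2.
\]
Each $G_\tau$ is the gradient of $F_+$ or $F_-$, and $(F_++F_-)/2$ has Lipschitz constant less than $3\omega/4$. At $a^*=(0,1,1)/\sqrt2$, both gradients have norm at least $\sqrt2$. Both functions also have derivative $\omega/2$ there along the tangent field $(0,-a_3,a_2)$. Choose a closed ball $U$ about $a^*$ on which the two norms exceed $1$ and the two derivatives are positive.

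Suppose $A_0,\ldots,A_{N-1}\in U$, and put $\ell=\sum_{\tau<N}\alpha_\tau\|G_\tau\|$. Then $d_{\mathrm{Gr}}(A_0,A_N)\le\ell$, and Eq.~\eqref{eq:armijo} gives
\[
\omega\ell\le F(A_N)-F(A_0)\le\tfrac34\omega\ell+\tfrac12|F_+(A_0)-F_-(A_0)|.
\]
Hence $\ell\le2|F_+(A_0)-F_-(A_0)|/\omega$. If $A_0$ is close enough to $a^*$, induction keeps all iterates in $U$. They converge there, and $F$ has a positive directional derivative at every point of $U$.

After a small change of the mixture parameters, the between-class coupling polytope is still a segment. So $F$ is still the minimum of two functions, and these are $C^1$-close to $F_\pm$. The same argument applies. \qed

\end{document}
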